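# Dimension-free diagonalization of block companion matrices and of unitary plus low rank contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of unitary plus low rank matrices can be computed fast, but their eigenvectors can be arbitrarily ill conditioned. For two classes of these matrices we show that a structured perturbation of size $\varepsilon$ reduces the eigenvector condition number to $C\varepsilon^{-1-\eta}$. Here $\eta>0$ is arbitrary, and $C$ depends on $\eta$ and on the rank $k$ but not on the size of the matrix. For block companion matrices we perturb only the coefficients of the matrix polynomial, and the relative error is measured in the maximum norm on the unit circle. For contractions the error bound holds simultaneously for all powers, and for all polynomials bounded by one on the unit disc. In both cases the exponent 1 is optimal. Both results follow from a pseudospectral shattering theorem for bounded analytic matrix functions. The proofs give existence and not an algorithm.

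## 1 Introduction

Unitary matrices modified by a correction of low rank arise in polynomial root-finding, in the linearization of matrix polynomials, and as state matrices of lossless systems. Fast QR methods are available for block companion matrices [2], and Bevilacqua, Del Corso and Gemignani [5] extended them to Hessenberg matrices $A=U+XY^H$ with $U$ unitary and $X,Y\in\mathbb C^{n\times k}$. These methods aim at the Schur form of a nearby matrix. Modal expansions, and the evaluation of matrix functions by diagonalization, also require a bound on
$$\kappa_V(A)=\inf\{\|V\|\,\|V^{-1}\| : V^{-1}AV \text{ is diagonal}\}.$$
This quantity is already infinite for the companion matrix of $z^2$.

Davies [8] asked how far $\kappa_V$ can be reduced by a perturbation of relative size $\varepsilon$. The bound $O(n^{3/2}/\varepsilon)$ was proved in [4]. In [3] it was shown that a Gaussian perturbation shatters the pseudospectrum into components containing one eigenvalue each. Sparse and deterministic versions appear in [15] and [7]. The bounds in these papers grow with $n$, and their perturbations need not preserve the unitary plus low rank structure. Moreover, a bound on $\|A-A'\|$ does not control $\|A^j-A'^j\|$ uniformly in $j$.

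In this paper we obtain structured perturbations with bounds that are independent of the dimension and have the optimal exponent. Fix $k\ge1$ and $\eta>0$, and let $0<\varepsilon<1$. The main results are as follows.

1. For every $k\times k$ matrix polynomial $P$ of any degree there is a polynomial $Q$ of the same degree with $\max_{|z|=1}\|P-Q\|\le\varepsilon\max_{|z|=1}\|P\|$ whose block companion matrix has $\kappa_V\le C(k,\eta)\varepsilon^{-1-\eta}$ (Theorem 19).
2. For every unitary plus rank $k$ contraction $A$ there is another one, $A'$, with $\kappa_V(A')\le C(k,\eta)\varepsilon^{-1-\eta}$ and $\|f(A)-f(A')\|\le\varepsilon\max_{|z|\le1}|f|$ for all polynomials $f$ (Theorem 17).
3. Every analytic $k\times k$ function bounded by one on the disc is uniformly within $\varepsilon$ of one whose $\varepsilon^{1+\eta}$-pseudospectrum is shattered, provided $\varepsilon\le\varepsilon_0(k,\eta)$ (Theorem 15).

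The exponent 1 in the first two results cannot be lowered (Theorem 20).

The third result is also of interest for $k=1$. Hjelle and Nicolau [11] approximated the modulus of an inner function by that of an interpolating Blaschke product, and asked whether the argument can be approximated in BMO. Nicolau and Suárez [14] connected every inner function, up to invertible factors, to a finite product of interpolating Blaschke products. Corollary 16 answers the BMO question, with separation constant $\varepsilon^{1+\eta}/2$. We do not treat the Garnett–Jones question, which asks for uniform approximation with no invertible factor.

Several of our tools are borrowed. Sweeping zeros onto a contour and discretizing them comes from [11, 14]. The splitting of a Blaschke product follows Hoffman [12], and the replacement of a Riesz measure by zeros is in the spirit of Yulmukhametov [17]. Lemma 5 combines Donaldson's transversality scheme [9] with the functions of Jones [13]. Discriminants are used for regularization in [7], and their link with pseudospectral components is in the spirit of [1]. The main new step is the iteration of Section 4, which turns approximation with unspecified constants into approximation with the optimal exponent.

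Section 2 collects the tools. Section 3 solves a scalar problem at a fixed tolerance, and Section 4 obtains the optimal exponent. Section 5 proves the shattering theorem, which Section 6 applies to matrices. Conclusions are in Section 7.

## 2 Preliminaries

Constants $C,c$ and implied constants are absolute unless their dependence is shown. We write $\mathbb D$ for the unit disc, $\mathbb T$ for its boundary, $m$ for normalized Lebesgue measure on $\mathbb T$, and $\sigma(X)$ for the least singular value of $X$. The norm of a bounded analytic function is its supremum norm.

Distances, circles and diameters in $\mathbb D$ refer to the metric $\rho(z,w)=|z-w|/|1-\bar wz|$, whose closed discs are denoted by $D(z,t)$. Put
$$q(z,w)=1-\rho(z,w)^2,\qquad S_\nu(z)=\int q(z,w)\,d\nu(w).$$
A sequence $Z$, possibly with repetitions, is identified with its counting measure. Its *Carleson constant* is $\|Z\|=\sup S_Z$.

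We use the following standard facts [10].

* If $\rho(z,z')\le t$, then $q(z,w)\le\frac{1+t}{1-t}q(z',w)$.
* If $f\in H^\infty$ vanishes on $Z$, then $|f|\le\|f\|e^{-S_Z/2}$.
* For $\varphi\in L^\infty$, $\operatorname{dist}(\varphi,H^\infty)=\sup\{|\int\varphi zF\,dm|:\|F\|_{H^1}\le1\}$.
* For vector valued $g\in H^2$ and vectors $\xi_a$,
$$\sum_{a\in Z}(1-|a|^2)\|g(a)\|^2\le C\|Z\|\|g\|_2^2,\qquad \Big\|\sum_{a\in Z}\xi_a\frac{\sqrt{1-|a|^2}}{1-\bar az}\Big\|_2^2\le C\|Z\|\sum\|\xi_a\|^2. \tag{1}$$
By conjugation, the second bound also holds in $L^2(\mathbb T)$ with denominators $z-a$.

**Lemma 1** (Carleson [6]). *Let $b$ be a finite Blaschke product and $0<t<1/2$. If $\varphi$ is analytic and bounded by 1 on $\{|b|<t\}$, there is $h\in H^\infty$ with $\|h\|\le t^{-C}$ such that $(h-\varphi)/b$ is analytic on that set.*

The case of multiple zeros follows from that of simple zeros by passing to a limit.

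**Lemma 2** (Jones [13]). *If $\|Z\|\le A$, there are zero-free $p_a\in H^\infty$, $a\in Z$, with $p_a(a)=1$, $\sum_a|p_a|\le e^2A$ on $\mathbb D$, and $|p_a|\ge c$ on $D(a,1/2)$.*

*Proof.* Order $Z$ by nondecreasing modulus. Put $\kappa_a(z)=(1-|a|^2)/(1-\bar az)$, so that $|\kappa_a|\le2$ on $\mathbb D$ and $|\kappa_a|\ge1/2$ on $D(a,1/2)$. Set
$$v_j(z)=\sum_{i\ge j}(1-|a_i|^2)\frac{1+\bar a_iz}{1-\bar a_iz},\qquad p_{a_j}=\kappa_{a_j}^2\,e^{-(v_j-v_j(a_j))/A}.$$
Then $\operatorname{Re}v_j\ge\sum_{i\ge j}|\kappa_{a_i}|^2$ and $\operatorname{Re}v_j(a_j)\le2A$. Hence $e^{-2}\sum|p_a|$ is at most a lower Riemann sum of $\int_0^\infty e^{-x/A}dx$. The lower bound follows from Harnack's inequality for $\operatorname{Re}v_j$. ∎

Let $r_0$ be a small absolute constant. For $0<r\le r_0$ put
$$\delta=\frac1{\log(1/r)},\qquad \gamma(z,w)=\log\frac1{\max(\rho(z,w),r)},\qquad U_\nu(z)=\int\gamma(z,w)\,d\nu(w).$$
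The symmetric kernel $\gamma(\cdot,w)$ is the Green potential of the invariant probability measure on $\partial D(w,r)$. We have $q/2\le\gamma\le(1+1/\delta)q$ and $\nu(D(z,10r))\le C\delta U_\nu(z)$.

Let $\mathcal N$ be the class of $f\in H^\infty$ whose inner factor is a finite Blaschke product and which satisfy $1/2\le|f|\le2$ on $\mathbb T$. It contains every function within $1/2$ of a finite Blaschke product. We write $U_f$ and $S_f$ for the potentials of the zeros of $f$.

**Lemma 3.**

1. *If $\rho(w,w')\le100r$, then $|\gamma(z,w')-\gamma(z,w)|\le C\delta\gamma(z,w)$.*
2. *If $f\in\mathcal N$, then $|f|\le2e^{-U_f}$, and $|f(z)|\ge\frac12e^{-U_f(z)}$ when $D(z,r)$ contains no zero. Every $z$ is the centre of a circle of radius in $[r,2r]$ on which $|f|\ge\frac12e^{-(1+C\delta)U_f(z)}$. We call it a Cartan circle.*
3. *If $S_Z(a)\le A$ for all $a\in Z$, then $\|Z\|\le CA$.*

*Proof.* (1) If $\rho(z,w)\le\sqrt r$, the difference is at most $\log101$, while $\gamma(z,w)\ge1/(2\delta)$. Otherwise, Harnack's inequality on $D(w,\sqrt r)$ gives a relative change $O(\sqrt r)$.

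(2) The inner factor $b$ satisfies $-\log|b|=U_f+\sum_a\log^+(r/\rho(\cdot,a))$, which gives the first two claims. On the circle of radius $t\in[r,2r]$ about $z$, only $O(\delta U_f(z))$ zeros contribute to this sum. Each contributes at most $\log^+(r/|t-\rho(z,a)|)$, whose mean over $t$ is at most 2.

(3) We may assume that $Z$ is finite, and we take $r=r_0$. Then $U_Z\le CA$ on the discs $D(a,r_0)$. Elsewhere $U_Z$ is harmonic, and it vanishes on $\mathbb T$. Apply the maximum principle. ∎

**Lemma 4.**

1. *For a finite positive measure $\mu$ compactly supported in $\mathbb D$ there is a finite sequence $Z$, within distance $r$ of its support, with $|U_Z-U_\mu|\le C\delta U_\mu+C(r)$.*
2. *A finite sequence $Z$ can be partitioned into $Z_1,\dots,Z_N$ with $|U_{Z_i}-U_Z/N|\le C\delta U_Z/N+C(r)$.*

*Proof.* Cut $\mathbb D$ into concentric annuli of width $r$ and project the mass of each radially onto its inner circle. By Lemma 3(1), projecting, or undoing the projection, changes potentials by a relative error $O(\delta)$.

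For (1), replace the distribution function of the mass on each circle by its integer part. For (2), assign the points of each circle cyclically to the $N$ classes. In both cases the discrepancy on initial arcs is at most 1. Since $\gamma(z,\cdot)$ is unimodal on the circle, integration by parts bounds the error by three times its maximum there. These maxima decay exponentially with the hyperbolic distance from $z$, so their sum is at most $C(r)$. ∎

The next lemma assembles local perturbations into a bounded one.

**Lemma 5.** *Fix $a\ge1$ and $t>0$, and let $M$ be large in terms of them. Let $Z$ be $t$-separated with $\|Z\|\le M^a$. For $w\in Z$ let $\mathcal B_w$ be a set of bounded analytic $k\times k$ functions, and let $d_w(H)$ be the distance from $H$ to $\mathcal B_w$ in the supremum norm on $D(w,1/2)$.*

*Assume the following. Whenever $\|H\|\le1$ and $p$ is a zero-free scalar function with $\|p\|\le1$ and $\lambda=\min_{D(w,1/2)}|p|\ge e^{-\sqrt M}$, there is a constant matrix $E$ with $\|E\|\le1$ and $d_w(H+pE)\ge\lambda M^{-a}$.*

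*Then there is $H$ with $\|H\|\le1$ and $d_w(H)\ge M^{-C(a,t)}$ for all $w\in Z$.*

*Proof.* Partition $Z$ into $C(t)$ classes within which $q(w,w')\le1/144$ for distinct points. Order one class by nondecreasing modulus. If $w'$ follows $w$ and $z\in D(w,1/2)$, then
$$|\kappa_{w'}(z)|^2=q(z,w')\frac{1-|w'|^2}{1-|z|^2}\le\frac1{16}.$$
For an amplitude $s\le1/2$ put $P_w=s\,2^{-n}e^{-2}M^{-a}p_w\kappa_w^n$. Then $\sum|P_w|\le s$. On $D(w,1/2)$ we have $|P_w|\ge cs4^{-n}M^{-a}$, while the later functions have total modulus at most $s8^{-n}$.

Take the least $n$ with $8^{-n}\le\frac c24^{-n}M^{-2a}$. Add the terms $P_wE_w$ in order, choosing each $E_w$ by the hypothesis. At the end, $d_w\ge sM^{-C(a)}$ throughout the class.

Use $s=1/2$ for the first class, and multiply $s$ by $M^{-C(a)}/4$ for each subsequent class. Later classes then remove at most a third of a distance already gained. ∎

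In particular, for such a sequence and any numbers $c_w$ there is a scalar function $g$ with
$$\|g\|\le1,\qquad |g(w)-c_w|\ge M^{-C(a,t)}\quad(w\in Z). \tag{2}$$

## 3 Approximation with a fixed tolerance

In this section $r=r_0$, and $u$ is a finite Blaschke product. The first two lemmas adapt the constructions of [11, 14].

For a dyadic arc $I$ of normalized length $|I|$, let $Q_I=\{t\zeta:\zeta\in\bar I,\ 1-|I|\le t<1\}$. The *cell* of $I$ is the part of $Q_I$ with $t\le1-|I|/2$.

**Lemma 6.** *For $T\ge1$ there is a finite, possibly empty, union of cells $\mathcal K$ with connected complement and boundary $\Gamma$ such that $S_u\le CT$ outside the interior of $\mathcal K$, $S_u\ge cT$ on $\Gamma$, and*
$$\int_\Gamma|F|\,|dz|\le C\|F\|_{H^1}. \tag{3}$$

*Proof.* Let $S_I$ be the maximum of $S_u$ on the cell of $I$, and let $C_0$ be a large constant. Call $I$ *on* if $S_I\ge C_0T$, or if its parent is on and $S_I\ge T$. Otherwise call it *off*. The parent of the root counts as off. Only finitely many arcs are on. A *switch* is an arc whose state differs from that of its parent.

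Let $J$ be an off switch and let $z_J$ lie in its cell, so that $S_u(z_J)<T$. The zeros with $|1-\bar az_J|\ge C|J|$ contribute $O(T)$ to $S_u$ throughout $Q_J$. The other zeros satisfy $\sum(1-|a|^2)\le CT|J|$. Their contribution is at most four times the Poisson integral of the measure with masses $1-|a|^2$ at their radial projections.

By the weak type inequality for the maximal function, the next switches below $J$ have total length at most $|J|/2$ if $C_0$ is large. Summing over generations gives $\sum|J|\le C|I|$ for the switches $J$ contained in any dyadic arc $I$.

Let $\mathcal K$ be the union of the on cells, with its holes filled. Each point of $\Gamma$ belongs to an on cell and to an off cell, which gives the bounds on $S_u$. It also lies on $\partial Q_J$ for some switch $J$. Hence $\Gamma\cap Q_I$ has length $O(|I|)$, and (3) is Carleson's embedding theorem. ∎

**Lemma 7.** *There is a finite Blaschke product $b$ with $S_b\le CT$ on $\mathbb D$ and $S_b\ge cT-C$ on $\Gamma$, such that $u=be^{i\varphi}$ on $\mathbb T$, where $\varphi$ is real and smooth and*
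$$\Big|\int\varphi zF\,dm\Big|\le2\int_\Gamma|F|\,|dz|\qquad(F\in H^1). \tag{4}$$

*Proof.* Call a zero of $u$ *deep* if it lies in $\mathcal K$ at distance greater than $r$ from $\Gamma$. Replace each deep zero by its harmonic measure in the interior of $\mathcal K$. Let $\omega$ be the sum of these measures, and let $\nu$ be $\omega$ plus the remaining zeros.

The Green potential of $\omega$ is at most that of the deep zeros, with equality outside $\mathcal K$. The latter is continuous near $\Gamma$ and is $O(T)$ on $\Gamma$. The maximum principle gives $S_\omega\le CT$. The remaining zeros satisfy $S_u(a)\le CT$, so Lemma 3(3) gives $S_\nu\le CT$.

Each point of $\Gamma$ belongs to a cell whose interior lies outside $\mathcal K$. At the centre of that cell $U_\nu=U_u\ge cT$. Thus $S_\nu\ge cT$ on $\Gamma$.

The components of the interior of $\mathcal K$ are simply connected, so each component of $\Gamma$ has integer $\omega$-mass. Such a component is a finite connected graph. Parametrize it by a closed walk that traverses each edge twice, lift $\omega$ to the parameter interval, and replace its distribution function by the integer part. The resulting integer measure $\omega'$ has the same mass, and for smooth $\Psi$
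$$\Big|\int\Psi\,d(\omega-\omega')\Big|\le2\int_\Gamma|d\Psi|. \tag{5}$$

Let $b$ have the zeros $\nu-\omega+\omega'$. Since $|\nabla_wq(z,w)|\le2(1-|z|^2)/|1-\bar zw|^2$, (3) and (5) give $|S_b-S_\nu|\le C$.

The degrees of $u$ and $b$ agree, so $\varphi$ exists. Its angular derivative is the sum of the Poisson kernels at the zeros of $u$, minus the same sum for $b$. Let $F$ be a polynomial with primitive $\Psi$. Integration by parts shows that the left side of (4) equals $|\sum_{u(a)=0}\Psi(a)-\sum_{b(a)=0}\Psi(a)|$. Harmonic measure reproduces $\Psi$, so (5) gives (4). The general case follows by density. ∎

**Theorem 8.** *For $0<s<1/2$ there is a constant $C(s)$ such that every finite Blaschke product $u$ is within $s$ of some $f\in\mathcal N$ with $S_f\le C(s)$.*

*Proof.* Apply Lemma 7 with $T=NK$, where $K\ge1$ and the integer $N$ are chosen below. By Lemma 4(2), $b=B_1\cdots B_N$ with $U_{B_j}\le CK$ on $\mathbb D$ and $|B_j|\le\tau:=Ce^{-cK}$ on $\Gamma$.

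By (3), (4) and duality, $i\varphi=\chi+\psi$ with $\chi\in H^\infty$ and $\|\psi\|_{L^\infty}\le C$. Using $B_jF$ in (4) gives $\operatorname{dist}(B_j\psi,H^\infty)\le C\tau$. Choose $h_j\in H^\infty$ with $|h_j\bar B_j-\psi|\le C\tau$ on $\mathbb T$, and set
$$f=e^{\chi}\prod_{j=1}^N(B_j+h_j/N).$$
On $\mathbb T$ we have $f=b\,e^{\chi+\psi+O(\tau+1/N)}=u\,e^{O(\tau+1/N)}$. So $\|f-u\|\le s$ if $K$ and $N$ are large.

Every $D(z,2r)$ contains a point where $|B_j|\ge e^{-CK}$. If $N$ is large in terms of $K$, then $|B_j+h_j/N|\ge\frac12e^{-CK}$ at that point. Hence the zeros of each factor have Carleson constant $O(K)$, and $S_f\le CNK$. ∎

## 4 The optimal exponent

For fixed $r$ and $K\ge1$, let $L(K)$ be the least integer such that every finite Blaschke product is within $e^{-K}$ of some $f$ with $U_f\le L(K)$. By Theorem 8 it is finite, and it is nondecreasing in $K$. We shall derive a recursion for it.

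Fix $\theta=1/N\le1/2$, with $N$ an integer. Let $M$ be large in terms of $r$, so that terms of size $C(r)\log M$ are at most $\delta M$. Let $\beta$ be a finite Blaschke product with $U_\beta\le M$. Put
$$\Lambda=\frac{U_\beta}{1-\theta},\qquad\Delta=C_1\delta M.$$
The absolute constant $C_1$ is chosen much larger than the constants in the terms $O(\delta M)$ below, none of which depends on it.

For $f\in\mathcal N$ and a *level* $0<\ell\le3M$, put
$$X=U_f-\Lambda,\qquad W=\min(U_f,\Lambda+\ell)\le5M.$$
By Lemma 3(1), the functions $\Lambda$, $W$ and $\min(X,4M)$ vary by $O(\delta M)$ on discs of radius $100r$. We use this repeatedly.

Call a zero $a$ of $f$ *good* if $X(a)\le\ell-\Delta$, and let $G$ be the Blaschke product of the good zeros. The function $W$ is superharmonic and equals $U_f$ on the open set $\{X<\ell\}$. This set contains all points near $\mathbb T$, and it contains $D(a,r)$ for each good zero $a$. Thus $W-U_G$ is the Green potential of a positive, compactly supported measure. Define
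$$V(f,\ell)=\sup(W-U_G).$$

A small perturbation converts a fraction $\theta$ of this remaining potential into good zeros.

**Lemma 9.** *Suppose that $f$ is within $1/4$ of a finite Blaschke product, $(1-\theta)\ell\ge\Delta$, and $\ell+2\Delta\le3M$. There is $h$ with $\|h\|\le e^{-(1-\theta)\ell+\Delta/2}$ such that $\tilde f=f+h\beta$ satisfies*
$$V(\tilde f,\ell+2\Delta)\le(1-\theta)V(f,\ell)+4\Delta.$$
*Moreover, $\tilde X:=U_{\tilde f}-\Lambda\le\ell+\Delta/2$ at the zeros of $\beta$.*

*Proof.* **Choice of points.** Draw a Cartan circle of $f$ about each good zero, and let $\mathcal U$ be the union of the enclosed discs. On $\mathcal U$ we have $X\le\ell-\Delta+O(\delta M)$. Let $Y_1$ be the sequence of all zeros of $f$ in $\mathcal U$. Let $Y_2$ consist of the other zeros $a$ for which $X<\ell$ on $D(a,r)$.

Then $W-U_{Y_1}-U_{Y_2}$ is the Green potential of a positive measure $\mu$ supported within $2r$ of $\{X\ge\ell\}$. Averaging over circles of radius $r$ gives $U_\mu=W-U_{Y_1}-U_{Y_2}+O(\delta M)$.

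By Lemma 4 there are sequences $Z_1\subset Y_1$, $Z_2\subset Y_2$ and $Z_3$ whose potentials are $\theta U_{Y_1}$, $\theta U_{Y_2}$ and $\theta U_\mu$, up to $O(\delta M)$.

We now move each point of $Z_3$ by at most $r$. Consider all pairs consisting of a point of $Z_3$ and either another point of $Z_1\cup Z_2\cup Z_3$ or a zero of $\beta$. Choose the new positions to minimize the sum of $\log^+(r/\rho)$ over these unordered pairs. At a minimum, the terms involving any one point sum to $O(\delta M)$. To see this, average that point over the circle of radius $r$ about its original position. Only $O(\delta M)$ other points contribute, each by $O(1)$.

Let $B$ be the Blaschke product of $Z_1\cup Z_2\cup Z_3$. For $z\in Z_3$, let $B_z$ be $B$ with the factor at $z$ removed. Then $U_B=\theta W+O(\delta M)$, and for $z\in Z_3$
$$X(z)\ge\ell-O(\delta M),\qquad |\beta B_z|(z)\ge e^{-(1-\theta)\Lambda(z)-\theta W(z)-O(\delta M)}. \tag{6}$$
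In particular, $Z_3$ lies outside $\mathcal U$.

**The perturbation.** Since $W\le\Lambda+\ell$, (6) gives $|f/(\beta B_z)|(z)\le e^{-(1-\theta)\ell+O(\delta M)}$. Using Lemma 2 for $Z_3$, put
$$h=-\sum_{z\in Z_3}\frac{f(z)}{\beta(z)B_z(z)}B_zp_z+e^{-(1-\theta)\ell}Bg,\qquad\|g\|\le1.$$
For every such $g$, the product $B$ divides $\tilde f$, and
$$|h|\le e^{-(1-\theta)\ell-\theta W+O(\delta M)},\qquad |h\beta|\le e^{-(1-\theta)(\Lambda+\ell)-\theta W+O(\delta M)}. \tag{7}$$
This proves the norm bound, and it shows that $\tilde f\in\mathcal N$.

To choose $g$, take a maximal $10r$-separated subset of the zeros of $\beta B$. About each of its points pick one point $w$ on a Cartan circle of $\beta B$. The points $w$ are $6r$-separated and have Carleson constant $O(M)$. By (2) we can arrange that
$$|\tilde f(w)|\ge M^{-C(r)}e^{-(1-\theta)\ell}|\beta B|(w)\ge e^{-\Lambda(w)-\ell-O(\delta M)}.$$
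Thus $\tilde X\le\ell+O(\delta M)$ at every zero of $\beta B$. This proves the last assertion. It also shows that $Z_2$ and $Z_3$ consist of good zeros of $\tilde f$ at level $\ell+2\Delta$.

**Persistence of the old zeros.** Suppose that $X(z)\le\ell-\Delta$. On a Cartan circle of $f$ about $z$, (7) gives
$$|h\beta|\le e^{-U_f(z)-\Delta/2+O(\delta M)}\le|f|/2. \tag{8}$$
Hence $U_{\tilde f}(z)\le U_f(z)+O(\delta M)$. At all other points $W\ge\Lambda+\ell-\Delta$. So the function $\tilde W$ associated with $\tilde f$ and the level $\ell+2\Delta$ satisfies $\tilde W\le W+3\Delta$ everywhere.

By (8), no zero of $f+th\beta$, $0\le t\le1$, crosses a circle used to define $\mathcal U$. The zeros $Y_1$ therefore move by at most $4r$ and stay in $\mathcal U$. They are good at the new level, and they are distinct from $Z_2\cup Z_3$. Consequently the new good factor $\tilde G$ satisfies
$$U_{\tilde G}\ge U_{Y_1}+\theta(W-U_{Y_1})-O(\delta M).$$
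Since $U_{Y_1}\ge U_G$, the lemma follows. ∎

**Lemma 10.** *There is an absolute constant $C_2$ with the following property. Given $\theta$, there are $r$ and $M_0$ such that, for $M\ge M_0$, $1\le K\le M$, and finite Blaschke products $\alpha,\beta$ with $U_\beta\le M$, some $h$ with $\|h\|\le e^{-K}$ satisfies*
$$U_{\alpha+h\beta}\le U_\beta+K+6\theta M+L(C_2\theta M).$$

*Proof.* Choose $J$ with $5(1-\theta)^J\le\theta/2$. Then choose $r$ so that $(2J+2)\Delta\le\theta M$ and $8\Delta\le\theta^2M$. Apply Lemma 9 $J$ times, starting from $\alpha$ at level $(K+\Delta)/(1-\theta)$. For large $M$ the perturbations have total norm at most $e^{-K}/2$.

The resulting function $f$ and level $\ell$ satisfy
$$K\le\ell\le K+3\theta M,\qquad 0\le W-U_G\le\theta M,$$
and $X\le\ell-3\Delta/2$ at the zeros of $\beta$. Write $f=f_oGu$, where $f_o$ is outer and $u$ is the Blaschke product of the zeros that are not good.

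Put $t=e^{-2\theta M}$ and $\Omega=\{|u|<t\}$. If $X(z)\le\ell-5\Delta/4$, then $u$ has no zero in $D(z,r)$, and $-\log|u(z)|=W(z)-U_G(z)\le\theta M$. Hence $X>\ell-5\Delta/4$ on $\Omega$.

It follows that no zero of $\beta$ is within $r$ of $\Omega$, so $|\beta|=e^{-U_\beta}$ there. Also $U_G\ge W-\theta M\ge U_\beta+\ell-2\theta M$ on $\Omega$. Therefore
$$|G/\beta|\le e^{-\ell+2\theta M}\quad\text{on }\Omega.$$

Let $s=e^{-C_2\theta M}$. By the definition of $L$ there is $b=u+v\in\mathcal N$ with $\|v\|\le s$ and $U_b\le L(C_2\theta M)$. Let $b_0$ be its inner factor. Then $\{|b_0|\le t/4\}\subset\Omega$. Apply Lemma 1 to $Gv/\beta$ on $\{|b_0|<t/4\}$. We obtain $h_1$ with $\|h_1\|\le se^{-\ell+C\theta M}$ such that $g=(h_1\beta-Gv)/b$ is analytic in $\mathbb D$. Then
$$f+f_oh_1\beta=f_o\,b\,(G+g).$$

We have
$$|g|\le se^{C\theta M}\big(e^{-\ell}|\beta|+|G|\big).$$
This is immediate where $|b_0|\ge t/4$. Elsewhere it follows from the maximum principle for $g/\beta$.

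Since $U_G\le\Lambda+\ell\le U_\beta+\ell+2\theta M$, on every Cartan circle of $G$ we have $e^{-\ell}|\beta|\le e^{3\theta M}|G|$. For a large absolute constant $C_2$, therefore, $|g|\le|G|/2$ on these circles and on $\mathbb T$, and $\|f_oh_1\|\le e^{-K}/2$. Hence
$$U_{G+g}\le U_G+O(\delta M)\le U_\beta+K+6\theta M.$$
Adding $U_b$ completes the proof. ∎

**Theorem 11.** *Let $0<\eta<1$ and let $M$ be large in terms of $\eta$. For $\alpha,\beta$ in the unit ball of $H^\infty$ there are $h$ in that ball and a sequence $Z$ with $\|Z\|\le CM$ such that*
$$|\alpha(z)+h(z)\beta(z)|\ge e^{-\eta M}|\beta(z)|-e^{-M}\qquad\text{whenever }\rho(z,Z)>1/2.$$

*Proof.* Choose $\theta$ with $(2C_2+6)\theta\le\eta/4$, and take $r,M_0$ from Lemma 10. The case $\beta=1$, $K=M$ gives
$$L(M)\le M+6\theta M+1+L(C_2\theta M)\qquad(M\ge M_0).$$
By induction, $L(K)\le2K+L(M_0)$ for all $K\ge1$.

Suppose first that $\alpha,\beta$ are finite Blaschke products. For large $M$ there is $\tilde\beta$ within $e^{-M-1}$ of $\beta$ with $U_{\tilde\beta}\le3M$. Let $\beta_i$ and $\beta_o$ be its inner and outer factors. Apply Lemma 10 to $\alpha,\beta_i$, with $3M$ in place of $M$ and $K=1$. It gives $f=\alpha+h_0\beta_i$ with $\|h_0\|\le1/e$ and
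$$U_f\le U_{\beta_i}+\tfrac34\eta M+1+L(M_0).$$
Let $Z$ be the zeros of $f$, so that $\|Z\|\le CM$. At distance greater than $r$ from $Z$, Lemma 3(2) gives $|f|\ge e^{-\eta M}|\tilde\beta|$ for large $M$. The function $h=h_0/\beta_o$ has the required property.

In general, $\alpha$ and $\beta$ are locally uniform limits of finite Blaschke products, by Carathéodory's theorem. Along a subsequence, the corresponding functions $h$ converge locally uniformly and the sequences $Z$ converge on compact sets. Both estimates pass to the limit. ∎

## 5 Shattering of analytic matrix functions

From now on $0<\eta<1$ and $M=\log(1/\varepsilon)$. "Small $\varepsilon$" means $\varepsilon\le\varepsilon_0(k,\eta)$.

**Definition.** An analytic $k\times k$ function $F$ on $\mathbb D$ is *$s$-shattered on $\mathcal E\subset\mathbb D$* if every component of $\{z:\sigma(F(z))<s\}$ that meets $\mathcal E$ has diameter at most $1/10$ and contains exactly one zero of $\det F$, counted with multiplicity.

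**Lemma 12.** *Let $F$ be $s$-shattered on $\mathcal E$, and let $\mathcal E^+$ be the closed $1/10$-neighbourhood of $\mathcal E$.*

1. *On $\mathcal E$, the function $F$ is $s'$-shattered for $s'\le s$. If a scalar function $p$ satisfies $|p|\ge\lambda$ on $\mathcal E^+$, then $pF$ is $\lambda s$-shattered. If $\|\tilde F-F\|\le s/3$ on $\mathcal E^+$, then $\tilde F$ is $s/3$-shattered.*
2. *Let $\Omega$ be one of the components meeting $\mathcal E$, let $\lambda$ be its zero, and let $x,y$ be unit right and left null vectors of $F(\lambda)$. Then*
$$|y^HF'(\lambda)x|^{-1}\le(1-|\lambda|^2)/s,\qquad \rho(z,\lambda)\le\sigma(F(z))/s\quad(z\in\Omega).$$
3. *The zeros of $\det F$ in $\mathcal E$ have Carleson constant at most $Ck\log(\|F\|/s)$.*

*Proof.* (1) In each case, a new component meeting $\mathcal E$ meets an old component $\Omega$ and cannot cross $\partial\Omega$. The new determinant has exactly one zero in $\Omega$; for $\tilde F$ this follows by linear homotopy. The new component contains that zero, by the maximum principle for the norm of the inverse.

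(2) For $\|E\|\le1$ and $|t|<s$, the function $\det(F+tE)$ has exactly one zero $\lambda(t)$ in $\Omega$, and this zero is analytic in $t$. By the Schwarz–Pick lemma, $\rho(\lambda(t),\lambda)\le|t|/s$. For $E=yx^H$ we have $\lambda'(0)=-1/(y^HF'(\lambda)x)$, which gives the first bound. For the second, choose $E$ so that $F(z)+\sigma(F(z))E$ is singular.

(3) Within $1/10$ of each zero there is a point where $|\det F|\ge s^k$. The potential $S$ of the zeros is at most $2k\log(\|F\|/s)$ at that point. Apply Lemma 3(3). ∎

**Lemma 13.** *Let $G$ be an analytic $k\times k$ function on $\mathbb D$ with $\|G\|\le e^{3M}$ on $D(0,1/2)$, where $M$ is large in terms of $k$. There is a constant matrix $E_0$ with $\|E_0\|\le1$ such that $G+E_0$ is $c(k)/M$-shattered on $D(0,1/10)$.*

*Proof.* Let $d=\lceil7M\rceil$. Take the Taylor polynomial of $G$ of degree $d-1$ and add a small positive multiple of $z^d\operatorname{diag}(1,\dots,k)$. This gives $G_0$ with $\|G-G_0\|\le e^{-M}$ on $D(0,1/4)$. By Lemma 12(1) it suffices to treat $G_0$.

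Consider the polynomial in the entries of $E$
$$\Pi(E)=\operatorname{disc}_z\big(\det(G_0(z)+E)\big)\,\det(G_0(2)+E)\,\det(G_0(3)+E).$$
Its degree is at most $n=2k^2d$. It is nonzero at $E=tI$ for large $t$, as the rescaling $z=t^{1/d}\xi$ shows. Let $E_0$ maximize $|\Pi|$ on the unit ball.

The maximum principle on complex lines gives $|\Pi(E)|\le\|E\|^n|\Pi(E_0)|$ for $\|E\|\ge1$. So $|\Pi|\le e|\Pi(E_0)|$ within $1/n$ of $E_0$. By the Schwarz lemma, $\Pi$ has no zero within $\tau=1/(4n)$ of $E_0$.

On that ball, the $kd$ roots $\lambda_i(E)$ of $\det(G_0+E)$ are distinct analytic functions which omit 2 and 3. Let $\Omega_i$ be the image under $\lambda_i$ of the open ball of radius $c\tau$ about $E_0$. By Montel's theorem on complex lines, an absolute $c$ can be chosen so that each $\Omega_i$ meeting $D(0,1/10)$ has Euclidean diameter at most $1/20$. The sets $\Omega_i$ are open and connected, and their union is $\{\sigma(G_0+E_0)<c\tau\}$.

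It remains to show that they are disjoint. Fix $z$ and put $Y=G_0(z)+E_0$. We claim that the set of $E'$ with $\|E'\|<c\tau$ and $Y+E'$ singular is connected. If $x$ is a unit null vector of $Y+E'$, a segment in this set joins $E'$ to $-Yxx^H$. The unit vectors with $\|Yx\|<c\tau$ form a connected set, by the singular value decomposition. This proves the claim. The index $i$ with $\lambda_i(E_0+E')=z$ is locally constant on this set, so it is constant. ∎

**Lemma 14.** *If $\|F\|\le1$ and $\varepsilon$ is small, there are $H$ with $\|H\|\le\varepsilon$ and a sequence $Z$ with $\|Z\|\le C(k)M$ such that $\sigma(F(z)+H(z))\ge\varepsilon^{1+\eta}$ whenever $\rho(z,Z)>1/2$.*

*Proof.* The polynomial $\det(F(z)+\varepsilon T/k)$ is affine in each entry of $T$. Let $N_0(z)\ge(\varepsilon/k)^k$ be the largest modulus of its coefficients. We replace the entries of $T$, one at a time, by functions of norm at most 1. Let $N_j(z)$ be the largest coefficient modulus after $j$ substitutions. All these quantities are at most $C(k)$.

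Substituting $h$ for one variable replaces at most $n=2^{k^2}$ pairs of coefficients $(\alpha_i,\beta_i)$ by $\alpha_i+h\beta_i$. Let $\tau=\varepsilon^{\eta'}$, with $\eta'$ small in terms of $k$ and $\eta$. We construct $h=\sum_{i=1}^n\tau^ih_i$ term by term.

At step $i$, apply Theorem 11, with $(k+2)M$ in place of $M$, to
$$\alpha_i+\sum_{l<i}\tau^lh_l\beta_i\qquad\text{and}\qquad\tau^i\beta_i,$$
both divided by $C(k)$. With a sufficiently small exponent in that theorem, we obtain
$$\Big|\alpha_i+\sum_{l\le i}\tau^lh_l\beta_i\Big|\ge3\tau^{i+1}|\beta_i|-\varepsilon^{k+1}$$
at distance greater than $1/2$ from an exceptional sequence. Later terms change the left side by at most $2\tau^{i+1}|\beta_i|$.

Let $Z$ be the union of all the exceptional sequences. Since $|\alpha_i|\le|\alpha_i+h\beta_i|+|\beta_i|$, at distance greater than $1/2$ from $Z$ we have
$$N_j\le2\tau^{-n-1}(N_{j+1}+\varepsilon^{k+1}).$$
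Put $H=\varepsilon T/k$ after all $k^2$ substitutions. For small $\eta'$, iteration and the lower bound on $N_0$ give $N_0\le2\varepsilon^{-\eta/2}|\det(F+H)|$. Differentiation with respect to the entries of $T$ shows that $\|\operatorname{adj}(F+H)\|\le C(k)N_0/\varepsilon$. Cramer's rule completes the proof. ∎

**Theorem 15.** *Let $F$ be an analytic $k\times k$ function on $\mathbb D$ with $\|F\|\le1$, and let $\varepsilon\le\varepsilon_0(k,\eta)$. There is an analytic $\tilde F$ with $\|\tilde F-F\|\le\varepsilon$ which is $\varepsilon^{1+\eta}$-shattered on $\mathbb D$.*

*Proof.* Put $\varepsilon_1=\varepsilon^{1+\eta/2}$ and $s=\varepsilon^{1+\eta}$. By Lemma 14 there are $F_1$ within $\varepsilon/2$ of $F$ and a sequence $Z$ such that $\sigma(F_1)\ge2\varepsilon_1$ outside $\mathcal E=\{\rho(\cdot,Z)\le1/2\}$. Take a maximal $1/10$-separated subset of $\mathcal E$. Its Carleson constant is at most $C(k)M$.

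For each of its points $w$, let $\mathcal B_w$ be the set of $H$ for which $F_1+\varepsilon_1H$ is not $s$-shattered on $D(w,1/10)$. We check the hypothesis of Lemma 5 with $a=2$.

Given $H$, $p$ and $\lambda$, the function $G=(F_1/\varepsilon_1+H)/p$ has norm at most $e^{3M}$ on $D(w,1/2)$. Apply Lemma 13 after a Möbius change of variable, and then Lemma 12(1). For a suitable $E$, the function
$$F_1+\varepsilon_1(H+pE)=\varepsilon_1p(G+E)$$
is $c(k)\varepsilon_1\lambda/M$-shattered on $D(w,1/10)$. This level exceeds $3s$. So Lemma 12(1) gives $d_w(H+pE)\ge c(k)\lambda/(3M)\ge\lambda M^{-2}$.

Lemma 5 now provides $H$ with $\|H\|\le1$ that lies in no $\mathcal B_w$. The function $\tilde F=F_1+\varepsilon_1H$ is $s$-shattered on $\mathcal E$, and $\sigma(\tilde F)\ge\varepsilon_1>s$ elsewhere. ∎

**Corollary 16.** *For $\varepsilon\le\varepsilon_0(\eta)$, every scalar $f\in H^\infty$ with $\|f\|\le1$ is within $\varepsilon$ of a product $Bg$, where $g$ is invertible in $H^\infty$ and $B$ is a Blaschke product satisfying*
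$$(1-|\lambda|^2)|B'(\lambda)|\ge\varepsilon^{1+\eta}/2$$
*at each of its zeros. If $f$ is inner, then $f/B$ has an argument of BMO norm $O(\varepsilon)$ on $\mathbb T$.*

*Proof.* Let $B$ carry the zeros of the function $\tilde f$ of Theorem 15, and put $g=\tilde f/B$. Then $|g|\le2$. We have $|g|\ge\varepsilon^{1+\eta}$ outside the components, and the minimum principle extends this bound inside them. Lemma 12(2) gives the bound on $B'$. If $f$ is inner, the argument is, up to a constant, the conjugate function of $\log|\tilde f|$ minus $\operatorname{Arg}(\tilde f/f)$. Both $\log|\tilde f|$ and $\operatorname{Arg}(\tilde f/f)$ are $O(\varepsilon)$ on $\mathbb T$. ∎

## 6 Conditioning of the eigenvectors

In Theorems 17 and 19 it suffices to treat small $\varepsilon$, since a perturbation that meets a smaller tolerance also meets a larger one. Constant factors and powers of $M$ are absorbed by decreasing $\eta$.

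### 6.1 Contractions

**Theorem 17.** *Let $A=U+XY^H$, with $U$ unitary, $X,Y\in\mathbb C^{n\times k}$ and $\|A\|\le1$. For $0<\varepsilon<1$ there is an $n\times n$ contraction $A'$, again unitary plus rank at most $k$, with $\kappa_V(A')\le C(k,\eta)\varepsilon^{-1-\eta}$ and*
$$\|f(A)-f(A')\|\le\varepsilon\max_{|z|\le1}|f(z)|\quad\text{for every polynomial } f.$$

*Proof.* A square contraction is unitary plus rank at most $k$ exactly when $\operatorname{rank}(I-A^HA)\le k$. One direction holds because $A$ is isometric on $\ker Y^H$, and the other follows from the singular value decomposition. The unitary part of $A$ splits off orthogonally and is left unchanged. So we may assume that the spectral radius is less than 1.

We use the functional model [16]. Write $I-A^HA=E^HE$ with $E\in\mathbb C^{k\times n}$. The map $x\mapsto E(I-zA)^{-1}x$ is an isometry into $H^2(\mathbb C^k)$. It identifies $A$ with the restriction of the backward shift $S^*$ to $\mathcal H=H^2\ominus\Theta H^2$. Here $\Theta$ is a rational $k\times k$ inner function whose determinant has $n$ zeros in $\mathbb D$.

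Theorem 15 gives an $s$-shattered function $F$ within $\varepsilon$ of $\Theta$, with $s=\varepsilon^{1+\eta}$. Put $\mathcal H'=H^2\ominus FH^2$. The gap between $FH^2$ and $\Theta H^2$ is at most $2\varepsilon$. So there is a unitary map $J:\mathcal H\to\mathcal H'$ with $\|Jx-x\|\le4\varepsilon\|x\|$.

Set $A'=J^*S^*J$. This is a contraction, and $I-A'^HA'=J^*(I-SS^*)J$ has rank at most $k$. Since $f(A')=J^*f(S^*)J$, we obtain $\|f(A')-f(A)\|\le8\varepsilon\|f\|$.

By homotopy, $\det F$ has $n$ zeros $\lambda_j$. By Lemma 12 they are simple and have Carleson constant at most $C(k)M$. Let $x_j,y_j$ be unit right and left null vectors, and put $\ell_j=1-|\lambda_j|^2$ and $c_j=1/(y_j^HF'(\lambda_j)x_j)$. Then $|c_j|\le\ell_j/s$. Define
$$v_j=\frac{\sqrt{\ell_j}\,y_j}{1-\bar\lambda_jz},\qquad u_j=\frac{c_j}{\sqrt{\ell_j}}\,\frac{F(z)x_j}{z-\lambda_j}.$$
The $v_j$ are unit eigenvectors of $S^*$ in $\mathcal H'$, and $\langle u_j,v_i\rangle=\delta_{ij}$. By (1),
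$$\Big\|\sum a_jv_j\Big\|\le C(k)\sqrt M\,\|a\|,\qquad\Big\|\sum a_ju_j\Big\|\le C(k)\frac{\sqrt M}s\|a\|.$$
Biorthogonality turns the second inequality into a lower bound for the first sum. Hence $\kappa_V(A')\le C(k)M/s$. ∎

### 6.2 Block companion matrices

Let $Q(z)=\sum_{i=0}^dQ_iz^i$ with $Q_d$ invertible. Its block companion matrix $\mathcal C_Q$ has identity blocks on the superdiagonal and last block row $-Q_d^{-1}(Q_0,\dots,Q_{d-1})$. It is a correction of rank at most $k$ of the cyclic block shift.

Write $\|P\|_{\mathbb T}=\max_{\mathbb T}\|P\|$, $P^\#(z)=z^dP(1/z)$ and $R_1=1+1/d$. If $P$ has degree at most $d$, its maximum and $L^2$ norms on the circle $|z|=R\ge1$ lie between those on $\mathbb T$ and $R^d$ times those on $\mathbb T$. We say that $P$ is *$s$-regular* if $P(R_1\zeta)$ is $s$-shattered on $|\zeta|\le1/R_1$.

**Lemma 18.** *Let $P$ have degree at most $d$, where $d\ge1$, and let $\|P\|_{\mathbb T}\le2$. For $\varepsilon\le\varepsilon_0(k,\eta)$ there is an $\varepsilon^{1+\eta}$-regular polynomial $Q$ of degree at most $d$ with $\|P-Q\|_{\mathbb T}\le\varepsilon$.*

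*Proof.* We first find $Q$ and a radius $R$ with $R_1\le R\le1+CM/d$ such that $Q(R\zeta)$ is $s_1$-shattered on $|\zeta|\le1/R$, where $s_1=\varepsilon^{1+\eta/2}$.

If $d\le M$, take $R=10$ and apply Lemma 13 to $P(10\zeta)/\varepsilon$.

If $d>M$, take $R=e^{4M/d}$. Apply Theorem 15 to $\varepsilon^4P(R\zeta)/2$, with tolerance $\varepsilon^5/6$ and with $\eta/20$ in place of $\eta$. After rescaling, we obtain $H$, bounded by $\varepsilon/3$ on $|z|<R$, such that $(P+H)(R\zeta)$ is $3s_1$-shattered.

Let $H_d$ be a de la Vallée-Poussin mean of $H$ of degree at most $d$ that retains the Taylor coefficients of index up to $\lceil d/2\rceil$. Its norm on $|z|<R$ is at most $\varepsilon$. On $|z|\le\sqrt R$ the Schwarz lemma gives
$$\|H-H_d\|\le2\varepsilon R^{-d/4}=2\varepsilon^2\le s_1.$$
Since $R\le e^4$, we have $\rho(R^{-1},R^{-1/2})>1/10$. Lemma 12(1) therefore applies to $Q=P+H_d$.

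Now lower the level to $s_1/M^2$. By Lemma 12(2), a component containing a point $z_0$ with $|z_0|\le1$ lies in the set
$$|z-z_0|\le CM^{-2}(R-|z_0|)\le CM^{-1}(R_1-|z_0|).$$
Its diameter in the disc of radius $R_1$ is thus at most $1/10$. ∎

**Theorem 19.** *Let $P$ be a $k\times k$ matrix polynomial of degree $d\ge1$, and let $0<\varepsilon<1$. There is a polynomial $Q$ of degree $d$, with invertible leading coefficient and simple eigenvalues, such that*
$$\|P-Q\|_{\mathbb T}\le\varepsilon\|P\|_{\mathbb T},\qquad\kappa_V(\mathcal C_Q)\le C(k,\eta)\,\varepsilon^{-1-\eta}.$$

*Proof.* Normalize $\|P\|_{\mathbb T}=1$. Apply Lemma 18 to $P$. Apply it again to the reversal of the result, with tolerance $\varepsilon^{1+\eta}/10$. Finally, make the leading coefficient invertible by an arbitrarily small change. By Lemma 12(1) we obtain $Q$ within $2\varepsilon$ of $P$ such that $Q$ and $Q^\#$ are both $s$-regular, with $s=\varepsilon^{1+4\eta}$. In particular, all $dk$ roots $\lambda_j$ of $\det Q$ are simple.

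Let $x_j,y_j$ be unit right and left null vectors of $Q(\lambda_j)$, and put $c_j=1/(y_j^HQ'(\lambda_j)x_j)$. The right eigenvectors of $\mathcal C_Q$ are $v_j=(x_j;\lambda_jx_j;\dots;\lambda_j^{d-1}x_j)$. Identify row vectors of length $dk$ with row polynomials $g$ of degree less than $d$, so that $gv_j=g(\lambda_j)x_j$. The basis dual to $(v_j)$ is
$$g_j(z)=c_j\frac{y_j^HQ(z)}{z-\lambda_j}.$$

Consider first the roots with $|\lambda_j|\le1$, and put $\ell_j=1-|\lambda_j/R_1|^2$. By Lemma 12, $|c_j|\le2\ell_j/s$, and the points $\lambda_j/R_1$ have Carleson constant at most $C(k)M$. Apply (1) on the circle of radius $R_1$, where $\|Q\|\le2e$. This gives
$$\sum\ell_j|gv_j|^2\le C(k)M\|g\|^2,\qquad\Big\|\sum a_j\ell_j^{-1/2}g_j\Big\|\le C(k)\frac{\sqrt M}s\|a\|.$$

For $|\lambda_j|>1$, reversing the order of the blocks turns $v_j$ and $g_j$ into reciprocal multiples of the corresponding vectors for $Q^\#$ at $1/\lambda_j$. So the same two bounds hold for these roots after scaling.

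The matrix $V$ of all the scaled eigenvectors therefore satisfies $\|V\|\le C(k)\sqrt M$ and $\|V^{-1}\|\le C(k)\sqrt M/s$. ∎

### 6.3 Optimality of the exponent

The Jordan block is the standard example for lower bounds of this kind [4, 8].

**Theorem 20.** *Let $0<\varepsilon\le1/e$ and $d=\lceil\log(1/\varepsilon)\rceil$. Let $J$ be the block companion matrix of $z^dI_k$. Every $A'$ with $\|A'-J\|\le2\varepsilon$ satisfies*
$$\kappa_V(A')\ge\frac1{9\varepsilon\sqrt{dk}}.$$
*Hence no exponent smaller than 1 is possible in Theorem 17 or Theorem 19.*

*Proof.* For $|z|\le1/e$ we have $\sigma(J-zI)\le|z|^d\le\varepsilon$, so $\sigma(A'-zI)\le3\varepsilon$. By the Bauer–Fike theorem, $dk$ discs of radius $3\varepsilon\kappa_V(A')$ cover the disc $|z|\le1/e$. Comparing areas gives the bound.

The matrix $J$ is a unitary plus rank $k$ contraction, which settles the claim for Theorem 17. If $\|Q-z^dI_k\|_{\mathbb T}\le\varepsilon$, then $\|\mathcal C_Q-J\|\le2\varepsilon$, which settles it for Theorem 19. ∎

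## 7 Conclusions

For fixed $k$, the smallest eigenvector condition number that can be guaranteed after a structured perturbation of size $\varepsilon$ is $\varepsilon^{-1+o(1)}$, uniformly in the dimension. This holds for block companion matrices, with the error measured on the unit circle, and for unitary plus rank $k$ contractions, with the error measured over all polynomial functions bounded by one on the disc.

We have not estimated $C(k,\eta)$, and the construction does not suggest that it is small. We also have not treated noncontractive matrices $U+XY^H$ outside the companion class. It remains to determine the dependence on $k$, to decide whether $\eta=0$ is possible, and to compute such perturbations at a cost comparable with that of the fast QR iteration.
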